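\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xcolor,framed}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\otimes}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\title{\textbf{A short proof of the approximate degradability bound\\ via weak monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate degradability gives computable limits on one-way entanglement distillation. For a finite-dimensional state with environment $E$, $|E|\ge 2$, and an $\ve$-degrading channel $\cM$, $0\le\ve\le1$, Zhu, Mao, Fang and Wang bound the one-way distillable entanglement by a conditional entropy $U_\cM$ plus the correction $\ve\log(|E|^2-1)+h(\ve)$. Their proof rests on the sharp continuity bound for the conditional entropy. We give a short proof that does without it and uses only strong subadditivity and the Alicki--Fannes--Winter mixing argument. Bob and the environment exchange their systems one copy at a time. Each exchange involves a sum of two conditional entropies, and weak monotonicity halves the range of this sum. Under the same hypotheses, the argument gives the correction $\min\{\log|E|,\ \ve\log|E|+g(\ve)\}$, where $g$ is the bosonic entropy. This is strictly smaller whenever $\ve>0$. The same proof applies to the quantum capacity of finite-dimensional channels that are $\ve$-degradable in diamond norm.
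\end{abstract}

\section{Introduction}

How much pure entanglement can be extracted from a noisy state, and how many qubits can be sent through a noisy channel, are two basic questions of quantum Shannon theory. If classical messages travel only from Alice to Bob, the answers are the \textit{one-way distillable entanglement} $D_\to(\rho_{AB})$ and the \textit{quantum capacity} $Q(\cN)$. The known formulas for both involve a limit over many copies~\cite{DW05,Llo97,Sho02,Dev05}, so upper bounds that refer to a single copy are valuable.

The limit disappears for \textit{degradable} channels and states, for which Bob can reproduce the environment $E$ from his own system~\cite{DS05,LDS18}. Sutter, Scholz, Winter and Renner~\cite{SSWR17} treated channels for which he can do so up to an error $\ve$, and Leditzky, Datta and Smith~\cite{LDS18} did the same for states. These proofs use a telescoping sum, as in~\cite{LS09}, and estimate each term by the continuity of the conditional entropy~\cite{AF04,Win16}.

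Later improvements kept this scheme and strengthened the continuity estimate. Its sharp form for states with equal marginals was found by Berta, Lami and Tomamichel~\cite{BLT25}, who applied it to channels, and independently by Audenaert \textit{et al.}~\cite{ABD25}. Zhu, Mao, Fang and Wang applied it to states and obtained~\cite[Theorem~1]{ZMFW25}
\begin{equation}\label{eq:target}
D_\to(\rho_{AB})\le U_\cM(\rho_{AB})+\ve\log(|E|^2-1)+h(\ve),
\end{equation}
where $\cM$ is any $\ve$-degrading channel and $U_\cM$ is the conditional entropy of Definition~\ref{def:deg}. This is the theorem behind their numerical upper bounds for states.

The shortest existing route to Eq.~\eqref{eq:target} that we know combines the telescoping sum of~\cite{LDS18} with the recent proof of sharp continuity by Berta, Costa Rico, Kossmann, Lami and Zeiss~\cite{BCK26}. That proof builds a specially weighted comparison state, bounds it on both sides in the operator order, applies the operator monotonicity of the logarithm, and controls a remainder made of relative entropies. In this work, we show that Eq.~\eqref{eq:target} does not require sharp continuity at all.

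\subsection{Main results}

For $d\ge1$ and $\ve\in[0,1]$, put
\begin{equation}\label{eq:c}
c_d(\ve):=\min\{\log d,\ \ve\log d+g(\ve)\},\qquad g(\ve):=(1+\ve)\log(1+\ve)-\ve\log\ve .
\end{equation}
For every finite-dimensional state with an $\ve$-degrading channel $\cM$, we prove (cf.~Theorem~\ref{thm:state})
\[
D_\to(\rho_{AB})\le U_\cM(\rho_{AB})+c_{|E|}(\ve).
\]
A comparison of scalar functions then gives Eq.~\eqref{eq:target} for all $\ve\in[0,1]$ and all $|E|\ge2$, that is, whenever its logarithm is defined (cf.~Corollary~\ref{cor:target}). The same argument improves the bound of~\cite[Proposition~10]{BLT25} for finite-dimensional $\ve$-degradable channels (cf.~Theorem~\ref{thm:channel}).

The idea is the following. The earlier proofs treat one conditional entropy $H(E|R)$ at a time. This quantity can be as low as $-\log|E|$, which is why the square of the dimension appears. We instead let Bob and the environment \textit{exchange} their copies one by one. Each step then involves $H(E|R)+H(E|S)$ for two disjoint systems $R$ and $S$, and weak monotonicity says that this sum is never negative. The gain is large enough that the plain mixing argument already beats Eq.~\eqref{eq:target}. No comparison state has to be tuned, and no operator inequality or relative entropy enters the proof.

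The individual ingredients are known. The exchange is a form of the Csisz\'ar--K\"orner telescoping identity~\cite{CK78}. Its increments are the expressions that Smith, Smolin and Winter use to prove additivity of the capacity with symmetric side channels~\cite[Lemmas~1 and~3]{SSW08}, a capacity that is also studied for approximately degradable channels in~\cite{SSWR17}. The mixing argument is due to Alicki, Fannes and Winter~\cite{AF04,Win16}. Shirokov~\cite{Shi17} applied it to a combination of conditional entropies as a whole, namely the conditional mutual information. Our contribution is to apply it to the sum produced by the exchange. To our knowledge, the resulting proof and the correction $c_{|E|}(\ve)$ are new.

\subsection{Structure of the paper}

Section~\ref{sec:pre} fixes notation and lists the standard facts that we use. The proof of Eq.~\eqref{eq:target} occupies Sections~\ref{sec:mix} and~\ref{sec:state}. Section~\ref{sec:channel} treats channels, and Section~\ref{sec:conclu} concludes.

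\section{Preliminaries}\label{sec:pre}

All systems are finite-dimensional, $|X|$ is the dimension of $X$, and logarithms are in base two. Identity maps are omitted. We write $H(X)$ for the von Neumann entropy, $H(X|R):=H(XR)-H(R)$ for the conditional entropy, and $I(X\rangle R):=-H(X|R)$ for the coherent information. The binary entropy is $h(p):=-p\log p-(1-p)\log(1-p)$. The function $g$ of Eq.~\eqref{eq:c} is increasing and satisfies $g(p)=(1+p)\,h\big(p/(1+p)\big)$.

We use that channels do not increase the trace distance, that $H(X|R)\le\log|X|$, and the following textbook inequalities~\cite{NC10}. Strong subadditivity~\cite{LR73} has the two equivalent forms
\begin{equation}\label{eq:ssa}
H(X|RS)\le H(X|R)\qquad\text{and}\qquad H(X|R)+H(X|S)\ge0,
\end{equation}
the second of which is called \textit{weak monotonicity}. For a mixture $\tau=(1-p)\xi+p\zeta$ of states on $XR$,
\begin{equation}\label{eq:mix}
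0\le H(X|R)_\tau-(1-p)H(X|R)_\xi-pH(X|R)_\zeta\le h(p).
\end{equation}
The left inequality is concavity. The right one holds because mixing raises $H(XR)$ above its average by at most $h(p)$ and does not lower $H(R)$ below its average.

As in~\cite{ZMFW25}, we start from the formula of Devetak and Winter~\cite{DW05},
\begin{equation}\label{eq:DW}
D_\to(\rho_{AB})=\lim_{n\to\infty}\frac1n\sup_{\cT}I(A'\rangle MB^n)_{\cT(\rho_{AB}^{\ox n})},
\end{equation}
where $\cT:A^n\to A'M$ ranges over quantum instruments with classical outcome $M$. It suffices to consider instruments with one Kraus operator per outcome. Indeed, by Eq.~\eqref{eq:ssa}, adding the Kraus index to $M$ cannot lower the coherent information.

\begin{definition}[\cite{LDS18,ZMFW25}]\label{def:deg}
Let $\phi_{ABE}$ be a purification of $\rho_{AB}$. Let $\cM:B\to E'$, with $E'\cong E$, be a channel with Stinespring isometry $V:B\to E'G$, and put $\sigma_{AE'G}:=V\rho_{AB}V^\dag$. We call $\cM$ an $\ve$-degrading channel of $\rho_{AB}$ if $\frac12\|\sigma_{AE'}-\phi_{AE}\|_1\le\ve$, and we set $U_\cM(\rho_{AB}):=H(G|E')_\sigma$.
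\end{definition}

\section{Upper bounds on quantum communication}

\subsection{A mixing estimate for two conditioning systems}\label{sec:mix}

For a state on three disjoint systems $X$, $R$ and $S$, define
\[
F(X):=\tfrac12\big[H(X|R)+H(X|S)\big].
\]
By weak monotonicity, $0\le F(X)\le\log|X|$. This range is half that of a single conditional entropy.

\begin{shaded}
\begin{lemma}\label{lem:F}
If $\alpha$ and $\beta$ are states on $XRS$ with $\frac12\|\alpha-\beta\|_1\le\ve\le1$, then
\[
F(X)_\alpha-F(X)_\beta\le c_{|X|}(\ve).
\]
\end{lemma}
\end{shaded}

\begin{proof}
The range of $F$ gives the bound $\log|X|$. For the other bound, let $\delta:=\frac12\|\alpha-\beta\|_1$, which we may assume is positive. Splitting $\alpha-\beta$ into its positive and negative parts gives states $\mu,\nu,\tau$ with $\alpha+\delta\mu=\beta+\delta\nu=(1+\delta)\tau$. Applying Eq.~\eqref{eq:mix} to both decompositions of $\tau$, for $R$ and for $S$, we get
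\[
F(X)_\alpha+\delta F(X)_\mu\le(1+\delta)F(X)_\tau\le F(X)_\beta+\delta F(X)_\nu+g(\delta).
\]
Now use $F(X)_\mu\ge0$, $F(X)_\nu\le\log|X|$ and $\delta\le\ve$.
\end{proof}

\subsection{Upper bounds on the one-way distillable entanglement}\label{sec:state}

\begin{shaded}
\begin{theorem}\label{thm:state}
Let $\ve\in[0,1]$, and let $\cM$ be an $\ve$-degrading channel of a state $\rho_{AB}$ with environment $E$. Then
\[
D_\to(\rho_{AB})\le U_\cM(\rho_{AB})+c_{|E|}(\ve).
\]
\end{theorem}
\end{shaded}

\begin{proof}
Apply an instrument with one Kraus operator per outcome to the $A^n$ part of $\phi_{ABE}^{\ox n}$, and copy the classical outcome $M$ into a second register $N$. In the resulting state, define
\begin{equation}\label{eq:a}
a_t:=H(MB_{\le t}E_{>t})-H(NE_{\le t}B_{>t}),\qquad t=0,\dots,n,
\end{equation}
where $B_{\le t}=B_1\cdots B_t$, and so on. Given the outcome, $A'B^nE^n$ is pure, so $H(A'MB^n)=H(NE^n)$. Hence $a_n=I(A'\rangle MB^n)$. Since $N$ is a copy of $M$, we also have $a_0=-a_n$. Therefore
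\begin{equation}\label{eq:sum}
I(A'\rangle MB^n)=\sum_{t=1}^n\tfrac12(a_t-a_{t-1}),
\end{equation}
and by Eq.~\eqref{eq:DW} it suffices to bound each summand by $U_\cM(\rho_{AB})+c_{|E|}(\ve)$.

Fix $t$, and consider the disjoint systems $R:=MB_{<t}E_{>t}$ and $S:=NE_{<t}B_{>t}$. We have $a_t=H(B_tR)-H(E_tS)$ and $a_{t-1}=H(E_tR)-H(B_tS)$, so
\begin{equation}\label{eq:step}
\tfrac12(a_t-a_{t-1})=F(B_t)-F(E_t).
\end{equation}
Apply the isometry $V$ to $B_t$. The chain rule and strong subadditivity give
\begin{equation}\label{eq:chain}
F(B_t)=F(E')+\tfrac12\big[H(G|E'R)+H(G|E'S)\big]\le F(E')+H(G|E').
\end{equation}
The instrument does not change the marginal on $B_t$, so the last term equals $U_\cM(\rho_{AB})$.

Finally, $RS$ is produced from $A_t$ by a channel $\Lambda$: prepare the other $n-1$ copies of $\phi$, run the instrument, copy the outcome, and discard $A'$. The states of $E'RS$ and $E_tRS$ are thus $\Lambda(\sigma_{AE'})$ and $\Lambda(\phi_{AE})$, which are at trace distance at most $\ve$. Lemma~\ref{lem:F} gives $F(E')-F(E_t)\le c_{|E|}(\ve)$, as required.
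\end{proof}

It remains to compare the two correction terms.

\begin{shaded}
\begin{corollary}[{\cite[Theorem~1]{ZMFW25}}]\label{cor:target}
For all $d\ge2$ and $\ve\in[0,1]$,
\begin{equation}\label{eq:compare}
c_d(\ve)\le\tfrac32\,\ve\log d+h(\ve)\le\ve\log(d^2-1)+h(\ve),
\end{equation}
and the second inequality is strict if $\ve>0$. In particular, Eq.~\eqref{eq:target} holds under the hypotheses of Theorem~\ref{thm:state} whenever $|E|\ge2$.
\end{corollary}
\end{shaded}

\begin{proof}
The second inequality follows from $d^{3/2}<d^2-1$. For the first, we use the standard bound $h(p)\ge4p(1-p)$.\footnote{With $u=1-2p$, this reads $1-h(p)\le u^2$. It holds because $1-h(p)=\sum_{k\ge1}u^{2k}/\big(2k(2k-1)\ln2\big)$ has positive coefficients that sum to one.} If $\log d\le4\ve$, it gives $h(\ve)\ge(1-\ve)\log d$, so $\log d\le\ve\log d+h(\ve)$. If $\log d\ge4\ve$, it gives
\[
g(\ve)-h(\ve)=2-2h\big(\tfrac{1+\ve}{2}\big)\le2\ve^2\le\tfrac12\,\ve\log d.\qedhere
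\]
\end{proof}

\begin{remark}
If $|E|=1$, the logarithm in Eq.~\eqref{eq:target} is undefined, and Theorem~\ref{thm:state} gives $D_\to\le U_\cM$ with no correction.
\end{remark}

\begin{remark}\label{rem:tight}
For a bound that covers every $\ve$-degrading channel, the correction has little room for improvement. Let $d\ge2$ and $0<\eta<\ve\le1$, and let $\tau_p$ be the diagonal state with entries $1-p,\frac p{d-1},\dots,\frac p{d-1}$. Take $A$ one-dimensional and $\rho_B=\phi_E=\tau_\eta$, and let $\cM$ always output $\tau_\ve$. This channel is $\ve$-degrading, $D_\to=0$, and $U_\cM=H(\tau_\eta)-H(\tau_\ve)$. Letting $\eta\to0$ shows that any valid correction depending only on $\ve$ and $d=|E|$ is at least $\ve\log(d-1)+h(\ve)$. The function $c_d(\ve)$ exceeds this by at most $\ve\log\frac d{d-1}+2\ve^2$. The example says nothing about bounds that are restricted to an optimal $\cM$.
\end{remark}

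\subsection{Upper bounds on the quantum capacity}\label{sec:channel}

Let $\cN:A\to B$ be a channel with Stinespring isometry $W:A\to BE$ and complementary channel $\cN^c:A\to E$. The Lloyd--Shor--Devetak theorem~\cite{Llo97,Sho02,Dev05} states that
\[
Q(\cN)=\lim_{n\to\infty}\frac1n\max_{\varrho_{A^n}}\big[H(B^n)-H(E^n)\big],
\]
with the entropies evaluated in $W^{\ox n}\varrho\,(W^\dag)^{\ox n}$. For a channel $\cM:B\to E'$, $E'\cong E$, with Stinespring isometry $V:B\to E'G$, we follow~\cite{SSWR17} and set
\[
U_\cM(\cN):=\max_{\varrho_A}H(G|E')_{V\cN(\varrho)V^\dag}.
\]

\begin{shaded}
\begin{theorem}\label{thm:channel}
If $\frac12\|\cN^c-\cM\circ\cN\|_\diamond\le\ve\le1$, then $Q(\cN)\le U_\cM(\cN)+c_{|E|}(\ve)$.
\end{theorem}
\end{shaded}

\begin{proof}
Fix an input $\varrho_{A^n}$, and define $a_t$ by Eq.~\eqref{eq:a} in the output state, with $M$ and $N$ trivial. Then $a_n=-a_0=H(B^n)-H(E^n)$. Eqs.~\eqref{eq:step} and~\eqref{eq:chain} hold as before. The state of $E'G$ is now $V\cN(\varrho_{A_t})V^\dag$, so $H(G|E')\le U_\cM(\cN)$.

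Let $\xi_{A_tRS}$ be the state obtained by applying $W$ to every input except the $t$-th. The states of $E'RS$ and $E_tRS$ are $(\cM\circ\cN)(\xi)$ and $\cN^c(\xi)$, which are at trace distance at most $\ve$. Lemma~\ref{lem:F} therefore gives $\frac12(a_t-a_{t-1})\le U_\cM(\cN)+c_{|E|}(\ve)$. Summing over $t$ completes the proof.
\end{proof}

By Eq.~\eqref{eq:compare}, this implies the bound of~\cite[Proposition~10]{BLT25} for $|E|\ge2$, with a strictly smaller correction when $\ve>0$.

\section{Concluding remarks}\label{sec:conclu}

We have proved Theorem~1 of~\cite{ZMFW25} from strong subadditivity and a mixing argument. Exchanging the systems of Bob and the environment makes weak monotonicity available. This removes the need for sharp continuity and lowers the dimensional term from $\ve\log(|E|^2-1)$ to $\ve\log|E|$, at the small cost of replacing $h$ by $g$.

Theorems~\ref{thm:state} and~\ref{thm:channel} also apply to the extended states and channels over which~\cite{ZMFW25} optimizes, so $c_{|E|}(\ve)$ can be substituted into those objective functions. We have not repeated the numerical optimization, and the lower bounds and the amortization theorem of that paper are outside our scope. We leave open whether the correction $\ve\log(|E|-1)+h(\ve)$ of Remark~\ref{rem:tight} is itself valid for $\ve\le1-1/|E|$.

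\begin{thebibliography}{ZMFW25}

\bibitem[ABD+25]{ABD25}
K.~Audenaert, B.~Bergh, N.~Datta, M.~G. Jabbour, \'A.~Capel, and P.~Gondolf.
Continuity bounds for quantum entropies arising from a fundamental entropic inequality.
\emph{IEEE Trans. Inf. Theory}, 71:7029--7038, 2025.

\bibitem[AF04]{AF04}
R.~Alicki and M.~Fannes.
Continuity of quantum conditional information.
\emph{J. Phys. A}, 37(5):L55--L57, 2004.

\bibitem[BCK+26]{BCK26}
M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami, and J.~A. Zeiss.
Sharp continuity of quantum conditional entropy.
arXiv:2607.24687, 2026.

\bibitem[BLT25]{BLT25}
M.~Berta, L.~Lami, and M.~Tomamichel.
Continuity of entropies via integral representations.
\emph{IEEE Trans. Inf. Theory}, 71(3):1896--1908, 2025.

\bibitem[CK78]{CK78}
I.~Csisz\'ar and J.~K\"orner.
Broadcast channels with confidential messages.
\emph{IEEE Trans. Inf. Theory}, 24(3):339--348, 1978.

\bibitem[Dev05]{Dev05}
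I.~Devetak.
The private classical capacity and quantum capacity of a quantum channel.
\emph{IEEE Trans. Inf. Theory}, 51(1):44--55, 2005.

\bibitem[DS05]{DS05}
I.~Devetak and P.~W. Shor.
The capacity of a quantum channel for simultaneous transmission of classical and quantum information.
\emph{Commun. Math. Phys.}, 256(2):287--303, 2005.

\bibitem[DW05]{DW05}
I.~Devetak and A.~Winter.
Distillation of secret key and entanglement from quantum states.
\emph{Proc. R. Soc. A}, 461(2053):207--235, 2005.

\bibitem[LDS18]{LDS18}
F.~Leditzky, N.~Datta, and G.~Smith.
Useful states and entanglement distillation.
\emph{IEEE Trans. Inf. Theory}, 64(7):4689--4708, 2018.

\bibitem[Llo97]{Llo97}
S.~Lloyd.
Capacity of the noisy quantum channel.
\emph{Phys. Rev. A}, 55(3):1613--1622, 1997.

\bibitem[LR73]{LR73}
E.~H. Lieb and M.~B. Ruskai.
Proof of the strong subadditivity of quantum-mechanical entropy.
\emph{J. Math. Phys.}, 14(12):1938--1941, 1973.

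\bibitem[LS09]{LS09}
D.~Leung and G.~Smith.
Continuity of quantum channel capacities.
\emph{Commun. Math. Phys.}, 292(1):201--215, 2009.

\bibitem[NC10]{NC10}
M.~A. Nielsen and I.~L. Chuang.
\emph{Quantum Computation and Quantum Information}.
Cambridge University Press, 2010.

\bibitem[Shi17]{Shi17}
M.~E. Shirokov.
Tight uniform continuity bounds for the quantum conditional mutual information, for the Holevo quantity, and for capacities of quantum channels.
\emph{J. Math. Phys.}, 58:102202, 2017. arXiv:1512.09047.

\bibitem[Sho02]{Sho02}
P.~W. Shor.
The quantum channel capacity and coherent information.
Lecture notes, MSRI Workshop on Quantum Computation, 2002.

\bibitem[SSW08]{SSW08}
G.~Smith, J.~A. Smolin, and A.~Winter.
The quantum capacity with symmetric side channels.
\emph{IEEE Trans. Inf. Theory}, 54(9):4208--4217, 2008. arXiv:quant-ph/0607039.

\bibitem[SSWR17]{SSWR17}
D.~Sutter, V.~B. Scholz, A.~Winter, and R.~Renner.
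Approximate degradable quantum channels.
\emph{IEEE Trans. Inf. Theory}, 63(12):7832--7844, 2017.

\bibitem[Win16]{Win16}
A.~Winter.
Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints.
\emph{Commun. Math. Phys.}, 347(1):291--313, 2016.

\bibitem[ZMFW25]{ZMFW25}
C.~Zhu, H.~Mao, K.~Fang, and X.~Wang.
Geometric optimization for quantum communication.
arXiv:2509.15106, 2025.

\end{thebibliography}

\end{document}
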